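# A Sublogarithmic Approximation of the Worst Case Finite Optimal Value of Interval Transportation Problems with Metric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an uncapacitated transportation problem whose supplies and demands are known only up to intervals and whose unit costs are distances in a metric space. The largest optimal value over the feasible realizations is NP-hard to compute. We show that, in every metric space, it can be enclosed in polynomial time within a factor of $O(\log^{2/3}k)$, where $k$ is the number of nondegenerate intervals. A randomized algorithm finds a feasible realization with the same guarantee. The factor improves to $O(\sqrt{\log k})$ if the midpoint realization is balanced. The proof reduces the problem to estimating tails of Lipschitz functions, and combines a radius bound with a family of semidefinite programs. We also show that the exponent $2/3$ cannot be lowered for this enclosure.

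**Key words:** interval linear programming, transportation problem, worst case finite optimal value, approximation algorithm, semidefinite programming

---

## 1. Introduction

Consider the linear programming (LP) problem

$$f(b)=\min \sum_{u,v\in V}\rho(u,v)\,\xi_{uv}\ \text{ subject to }\ \sum_{v\in V}(\xi_{uv}-\xi_{vu})=b_u\ \ (u\in V),\ \ \xi\ge 0. \tag{1}$$

Here $V$ is a finite set of nodes, $b_u$ is the net supply of node $u$, and $\rho$ is a metric on $V$, with zero distances allowed. For instance, $\rho$ may be the shortest path distance in any connected undirected network. The problem is feasible if and only if $b$ is *balanced*, that is, $e^Tb=0$, where $e=(1,\dots,1)^T$. For balanced $b$, duality gives

$$f(b)=\max\ b^Ty\ \text{ subject to }\ |y_u-y_v|\le\rho(u,v)\ \ (u,v\in V). \tag{2}$$

In particular, $f$ is a seminorm on the space of balanced vectors.

**Interval data.** The net supplies vary in an interval vector $\boldsymbol b=[\underline b,\overline b]$, whose members are called *realizations*. The *worst case finite optimal value*, studied for general interval LP problems by Hladík [13], is

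$$\overline f_{fin}:=\max\ f(b)\ \text{ subject to }\ b\in\boldsymbol b,\ e^Tb=0 .$$

In algorithmic statements, all data are rational.

**Interval transportation problem.** Transportation is the motivating application in [13], where computing $\overline f_{fin}$ was proved NP-hard for general LP problems with an interval right-hand side. Hoppmann-Baum [14] proved NP-hardness for the transportation problem itself. Exact methods include a nonlinear formulation [16] and a mixed-integer formulation [10]. Heuristics were developed in [6, 7, 8, 20, 22], and a variant with interval capacities was studied in [19]. To our knowledge, none of the published methods has both a polynomial running time and a proved approximation ratio.

The following two examples use NP-complete problems from [11]. The first shows that metric costs do not make the problem easy. The second shows that some assumption on the costs is needed for approximation.

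**Example 1.** *Let $\rho$ be the metric of a star with unit edges. Give the center the interval $[0,0]$ and the leaves the intervals $[-a_i,a_i]$. Then $f(b)=\sum_i|b_i|$ for balanced $b\in\boldsymbol b$. Thus $\overline f_{fin}=\sum_i a_i$ if and only if the numbers $a_i$ can be split into two parts of equal sum.*

**Example 2.** *Let the two sides of a bipartite graph $H$ be sources and destinations, with supplies and demands in $[0,1]$. Transport costs one along the edges of $H$ and zero otherwise, and transshipment is forbidden. Add a source and a destination, each with the fixed amount $q-1$ and with all costs zero.*

*By Hall's condition, a balanced realization has positive optimal value exactly when the demand of some set $T$ of original destinations exceeds the supply available to $T$ at zero cost. In that case $T$ has demand above $q-1$. By balance, the sources adjacent in $H$ to all of $T$ also have supply above $q-1$. Hence $H$ contains $K_{q,q}$. Conversely, the indicator vector of a $K_{q,q}$ gives a positive optimal value. For arbitrary costs, it is therefore NP-hard even to decide whether $\overline f_{fin}>0$.*

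**Problem formulation.** We seek a feasible realization $b$ and a number $U$ such that $f(b)\le\overline f_{fin}\le U$ and $U/f(b)$ is small. Put

$$X:=\{v\in V;\ \underline b_v<\overline b_v\},\quad k:=|X|,\quad W:=e^T(\overline b-\underline b),\quad K:=\min\{-e^T\underline b,\ e^T\overline b\}.$$

If $K\le0$ or $k\le 1$, there is at most one feasible realization. We therefore assume $K>0$ and $k\ge2$, and define

$$\delta:=K/W\in(0,\tfrac12],\qquad \ell:=\lfloor\log_2(1/\delta)\rfloor,\qquad L:=\lceil\log_2k\rceil .$$

The number $\delta$ tells where the balance equation cuts the diagonal from $\underline b$ to $\overline b$. It equals $1/2$ exactly when the midpoint of $\boldsymbol b$ is balanced.

Our main result, Theorem 1, achieves for every metric $\rho$ the ratio

$$O\big(\min\{\sqrt{L\ell},\ 1+L/\ell\}\big)=O(\log^{2/3}k).$$

**Related techniques.** We will see that the problem amounts to estimating concentration of measure on a finite metric space. For constant $\delta$, closely related quantities are the spread constant [1] and the observable diameter [18].

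Section 3 uses the region growing method of Awerbuch [3], which by itself gives only a logarithmic ratio. The constraints of our semidefinite program come from the parameter $\lambda_\infty$ of Bobkov, Houdré and Tetali [5], and from its relaxation and Gaussian rounding by Louis, Raghavendra and Vempala [17]. Bounding a tail level by level is a classical argument [2]. Semidefinite relaxations for sets of a prescribed size appear in [4, 21], and the factor $\sqrt{L\ell}$ has the same form as the bicriteria guarantee for small set expansion in [4].

Our objective involves all set sizes and all distance scales at once, and the realization must be exactly feasible. Section 4 deals with this at the cost of a constant factor only.

## 2. General results

Since $f(-b)=f(b)$, we may replace $\boldsymbol b$ by $-\boldsymbol b$ and assume $K=-e^T\underline b$. We also merge nodes at zero distance and add their intervals. This preserves $\overline f_{fin}$ and $\delta$, and does not increase $k$.

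Define

$$\mu:=(\overline b-\underline b)/W,\qquad b^0:=\underline b+K\mu,\qquad \mathcal N:=\{\nu;\ 0\le\nu\le\mu/\delta,\ e^T\nu=1\}.$$

We regard $\mu$ and the members of $\mathcal N$ as probability measures on $X$. The feasible realizations are exactly the vectors

$$b=b^0+K(\nu-\mu),\qquad\nu\in\mathcal N. \tag{3}$$

In particular, $\mu\in\mathcal N$ and $b^0$ is feasible.

A *potential* is a vector $y\in\mathbb R^X$ with $|y_x-y_{x'}|\le\rho(x,x')$ for all $x,x'\in X$. Potentials are closed under negation, addition of constants, and pointwise maxima and minima. Each potential extends to a feasible solution of (2) by $y_v:=\min_{x\in X}(y_x+\rho(x,v))$.

We write $t^+=\max\{t,0\}$, and $\mu(y>t)$ for the measure of $\{x;\ y_x>t\}$. A *median* of $y$ is a number $t$ with $\mu(y>t)\le1/2$ and $\mu(y<t)\le1/2$.

For a nonnegative $y\in\mathbb R^X$, put

$$C(y):=\max_{\nu\in\mathcal N}\nu^Ty=\int_0^\infty\min\Big\{1,\frac{\mu(y>t)}{\delta}\Big\}\,dt. \tag{4}$$

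The equality holds because $\nu^Ty=\int_0^\infty\nu(y>t)\,dt$, and filling the nodes in decreasing order of $y$ maximizes $\nu(y>t)$ for all $t$ simultaneously.

Call a potential *grounded* if $y\ge0$ and $\mu(y>0)\le1/2$, and define

$$\Psi:=\max\ C(y)\ \text{ subject to }\ y\text{ is a grounded potential}.$$

It is enough to approximate $\Psi$.

**Proposition 1.** *We have $\overline f_{fin}\le f(b^0)+2K\Psi$. Given a grounded potential $y$, we can find in polynomial time a feasible realization $b$ with*

$$f(b)\ge\max\{f(b^0),\ KC(y)/4\}.$$

*Proof.* Let $\nu\in\mathcal N$. Choose a potential $z$ with $f(\nu-\mu)=(\nu-\mu)^Tz$, shifted so that zero is its median. Both $z^+$ and $(-z)^+$ are grounded, so

$$f(\nu-\mu)\le\nu^Tz^++\mu^T(-z)^+\le2\Psi.$$

The first claim follows from (3) and the triangle inequality for $f$.

Now let $y$ be grounded. For $t\ge0$, the integrand in (4) is at least $2\mu(y>t)$, whence $C(y)\ge2\mu^Ty$. Let $\nu$ attain $C(y)$ and put $b^1:=b^0+K(\nu-\mu)$. Then

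$$f(b^0)+f(b^1)\ge f(b^1-b^0)\ge K\big(C(y)-\mu^Ty\big)\ge KC(y)/2 .$$

Return whichever of $b^0,b^1$ has the larger optimal value. □

We will obtain grounded potentials from pairs of distant sets.

**Lemma 1.** *Let $S,T\subseteq X$ satisfy $\mu(S),\mu(T)\ge m>0$ and $\rho(S,T)\ge a$. Then we can find in polynomial time a grounded potential $y$ with $\mu(y\ge a/2)\ge m$.*

*Proof.* Put $z_x:=\rho(x,T)$ and let $t$ be a median of $z$. Both $(z-t)^+$ and $(t-z)^+$ are grounded. If $t\le a/2$, the first is at least $a/2$ on $S$. Otherwise, the second is at least $a/2$ on $T$. □

## 3. Radius approach

Our first bound on $\Psi$ is accurate when $\delta$ is small. Denote by $B(x,r)$ the closed ball in $X$ with center $x$ and radius $r$. Let $R$ be the least radius for which some ball $B(x_0,R)$, $x_0\in X$, has measure greater than $1/2$. The potential

$$y^0_x:=(\rho(x,x_0)-R)^+$$

is grounded. Put

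$$U_1:=C(y^0)+2R.$$

**Proposition 2.** *We have $\Psi\le U_1$. Moreover, we can find in polynomial time a grounded potential $y$ such that*

$$U_1\le(1+64N)\,C(y),\qquad N:=\lceil(L+3)/\ell\rceil .$$

*Proof.* Every grounded potential $z$ vanishes somewhere in $B(x_0,R)$. Hence $z_x\le\rho(x,x_0)+R\le y^0_x+2R$, which gives $\Psi\le U_1$.

If $R=0$, take $y=y^0$. Otherwise put $a:=R/(2N)$, and call a node $x$ *heavy* if $\mu_x\ge1/(8k)$. The heavy nodes have total measure at least $7/8$.

Start with $Y:=X$. While $Y$ contains a heavy node $x$, consider the sets $B_i:=Y\cap B(x,ia)$. There is $i\in\{0,\dots,N-1\}$ with

$$\mu(B_{i+1})\le2^\ell\mu(B_i),$$

since otherwise $\mu(B_N)>2^{\ell N}/(8k)\ge1$. Record $B_i$ as a *core* and remove $B_{i+1}$ from $Y$.

Distinct cores are at distance greater than $a$. Each removed set lies in a ball of radius $R/2$, so its measure is at most $1/2$. Together, the removed sets have measure at least $7/8$.

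Take the shortest initial segment of the sequence of removed sets whose total measure is at least $1/8$. This measure is at most $5/8$, so the remaining removed sets have total measure at least $1/4$. Let $S$ and $T$ be the unions of the cores in these two groups. Then

$$\mu(S),\mu(T)\ge2^{-\ell}/8\ge\delta/8,\qquad\rho(S,T)\ge a.$$

Lemma 1 and (4) yield a grounded potential $y^1$ with $C(y^1)\ge a/16=R/(32N)$. Return whichever of $y^0,y^1$ has the larger value of $C$. □

## 4. Semidefinite approach

Our second bound is accurate when $\delta$ is not too small. Let $q\ge2$ be the least integer with $2^{-q}<\min_{x\in X}\mu_x$. The members of

$$\mathcal M:=\{2^{-2},2^{-3},\dots,2^{-q}\}$$

are called *levels*. Their number is polynomial in the input size. For each level $m$, consider the following problem in variables $v_x\in\mathbb R^k$ and $\theta_x\in\mathbb R$, $x\in X$:

$$\max\ \ 2\sum_x\mu_x\|v_x\|^2-\frac m2\max_x\|v_x\|^2 \tag{5a}$$

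subject to

$$\sum_x\mu_xv_x=0,\qquad\theta\ge0,\qquad\mu^T\theta\le1, \tag{5b}$$

$$\|v_x-v_{x'}\|^2\le\rho(x,x')^2(\theta_x+\theta_{x'})\qquad(x,x'\in X). \tag{5c}$$

This is a semidefinite program in $\theta$ and the Gram matrix of the vectors. Its feasible set is compact and contains zero. Denote its optimal value by $\tau_m^2$, where $\tau_m\ge0$, and put

$$U_2:=4\sum_{m\in\mathcal M}\tau_m\min\{1,m/\delta\}.$$

We work with exact optimal solutions. Finite precision is discussed in Remark 1.

### 4.1. The upper bound

The value $\tau_m$ limits how much a potential can grow while the measure of its upper level set falls from $2m$ to $m$.

**Proposition 3.** *We have $\Psi\le U_2$.*

*Proof.* Let $y$ be grounded and put $Q(m):=\min\{t\ge0;\ \mu(y>t)\le m\}$. Then $Q(1/2)=0$ and $Q(2^{-q})=\max_xy_x$. We claim that

$$\Delta:=Q(m)-Q(2m)\le2\tau_m\qquad(m\in\mathcal M). \tag{6}$$

Suppose $\Delta>0$ and consider the potential $z:=\min\{(y-Q(2m))^+,\Delta\}$. It satisfies $\mu(z>0)\le2m\le1/2$ and $\mu(z=\Delta)>m$. Its variance with respect to $\mu$ is therefore at least

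$$\mu(z=0)\,\mu(z=\Delta)\,\Delta^2\ge m\Delta^2/2 .$$

Take the one-dimensional vectors $v_x:=(z_x-\mu^Tz)/\sqrt{2m}$. Put $\theta_x:=1/(2m)$ if $z_x>0$, and $\theta_x:=0$ otherwise. Then (5b) holds. So does (5c), because $z_x\ne z_{x'}$ implies that one of these two values is positive. As $|z_x-\mu^Tz|\le\Delta$, the objective value is at least

$$\frac1{2m}\Big(m\Delta^2-\frac m2\Delta^2\Big)=\frac{\Delta^2}4.$$

This proves (6).

For $Q(2m)\le t<Q(m)$ we have $\mu(y>t)\le2m$. Hence (4) and (6) give

$$C(y)\le\sum_{m\in\mathcal M}2\tau_m\min\{1,2m/\delta\}\le U_2.\qquad\square$$

### 4.2. Rounding one level

The next lemma turns a solution of (5) into a potential. Its parameter $j$ lets us give up a factor $2^j$ in measure and gain a factor $\sqrt j$ in height. Put $\kappa:=1/1800$. We make no attempt to optimize constants.

**Lemma 2.** *Let a feasible solution of (5) with objective value $\tau^2$, $\tau>0$, and an integer $j$ with $1\le j\le L$ be given. Then we can find in expected polynomial time a grounded potential $y$ such that*

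$$\mu\big(y\ge\kappa\tau\sqrt{j/L}\,\big)\ge\kappa\,m\,2^{-j}.$$

*Proof.* Put $\sigma^2:=\sum_x\mu_x\|v_x\|^2$, with $\sigma\ge0$. By (5a),

$$\sigma^2\ge\tau^2/2,\qquad\|v_x\|^2\le4\sigma^2/m\quad(x\in X).$$

Append one coordinate to the vectors, normalize them, and reweight the nodes:

$$\hat v_x:=(\sigma,v_x),\qquad u_x:=\frac{\hat v_x}{\|\hat v_x\|},\qquad\pi_x:=\frac{\mu_x\|\hat v_x\|^2}{2\sigma^2}.$$

Then $\pi$ is a probability measure, and

$$\pi_x\le\tfrac12(1+4/m)\,\mu_x\le3\mu_x/m. \tag{7}$$

*Step 1: the map $x\mapsto u_x$ is Lipschitz on most nodes.* Call $x$ *good* if $\theta_x\le6\|\hat v_x\|^2/\sigma^2$. Every other node satisfies $\pi_x\le\mu_x\theta_x/12$. By (5b), those nodes have total $\pi$-measure at most $1/12$.

Let $x,x'$ be good, with $\|\hat v_x\|\ge\|\hat v_{x'}\|$. By (5c),

$$\|u_x-u_{x'}\|\le\frac{2\|\hat v_x-\hat v_{x'}\|}{\|\hat v_x\|}\le\frac{2\sqrt{12}}{\sigma}\rho(x,x')\le\frac{10}{\tau}\rho(x,x'). \tag{8}$$

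*Step 2: many pairs of vectors are far apart.* Since $\sum_x\mu_xv_x=0$, we have

$$\sum_x\pi_xu_xu_x^T=\frac12\begin{pmatrix}1&0\\0&\Sigma\end{pmatrix},\qquad\Sigma:=\frac1{\sigma^2}\sum_x\mu_xv_xv_x^T .$$

The matrix $\Sigma$ is positive semidefinite with trace one. Taking squared Frobenius norms gives

$$\sum_{x,x'}\pi_x\pi_{x'}(u_x^Tu_{x'})^2=\tfrac14\big(1+\|\Sigma\|_F^2\big)\le\tfrac12 .$$

Draw $x,x'$ independently from $\pi$. By Markov's inequality, $(u_x^Tu_{x'})^2\le3/4$ with probability at least $1/3$. In that case $\|u_x-u_{x'}\|^2\ge2-\sqrt3>1/4$. Thus, with probability at least $1/3-2/12=1/6$,

$$x,x'\text{ are good}\quad\text{and}\quad\|u_x-u_{x'}\|\ge1/2. \tag{9}$$

*Step 3: projection.* Let $g$ be a standard Gaussian vector. Put $t:=\sqrt j/8$ and

$$S:=\{x\text{ good};\ g^Tu_x\ge t\},\qquad T:=\{x\text{ good};\ g^Tu_x\le-t\}.$$

Fix a pair satisfying (9). The vectors $u_x+u_{x'}$ and $u_x-u_{x'}$ are orthogonal, so the Gaussian variables

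$$G_1:=g^T(u_x+u_{x'})/2,\qquad G_2:=g^T(u_x-u_{x'})/2$$

are independent. The standard deviation of $G_1$ is at most $1$, and that of $G_2$ is at least $1/4$. If $|G_1|\le t$ and $G_2\ge2t$, then $x\in S$ and $x'\in T$. With $G$ a standard normal variable, this event has probability at least

$$\Pr[|G|\le1/8]\cdot\Pr[G\ge\sqrt j]\ge0.099\cdot0.24\cdot2^{-j}\ge2^{-j}/50 .$$

Here we used the bound $\Pr[G\ge r]\ge r\varphi(r)/(1+r^2)$, where $\varphi$ is the standard normal density.

Put $p:=2^{-j}/600$. By Step 2, $\mathbb E[\pi(S)\pi(T)]\ge2p$. Since the product is at most one,

$$\pi(S)\pi(T)\ge p \tag{10}$$

holds with probability at least $p$. By the union bound, the condition

$$|g^T(u_x-u_{x'})|\le5\sqrt L\,\|u_x-u_{x'}\|\qquad(x,x'\in X) \tag{11}$$

fails with probability at most $k^2\exp(-25L/2)\le2^{-L}/1200\le p/2$.

Hence (10) and (11) hold together with probability at least $p/2\ge1/(2400k)$. Both conditions can be checked, so we sample $g$ until they hold. The expected number of trials is $O(k)$.

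By (7) and (10), we then have $\mu(S),\mu(T)\ge mp/3=\kappa m2^{-j}$. By (8) and (11),

$$\rho(S,T)\ge\frac\tau{10}\cdot\frac{2t}{5\sqrt L}=\frac{\tau}{200}\sqrt{j/L}.$$

Lemma 1 completes the proof. □

### 4.3. Combining the levels

Above $\delta$, each level is rounded with its own value of $j$. Below $\delta$, the potentials of different levels are merged into one.

**Proposition 4.** *If $\ell\le L$, then we can find in expected polynomial time a grounded potential $y$ with $U_2\le O(\sqrt{L\ell})\,C(y)$.*

*Proof.* We omit the levels with $\tau_m=0$. If none remains, take $y=0$. Apply Lemma 2 to an optimal solution at each level $m=2^{-i}$, with

$$j=\ell-i+1\ \text{ if }m\ge\delta,\qquad j=1\ \text{ if }m<\delta .$$

Note that $m\ge\delta$ is equivalent to $i\le\ell$, so $1\le j\le L$. Let $y^m$ be the resulting potential, and put $\Gamma:=\max_mC(y^m)>0$.

*Levels $m\ge\delta$.* Here $m2^{-j}=2^{-\ell-1}\ge\delta/2$, so (4) gives $\Gamma\ge\frac12\kappa^2\tau_m\sqrt{j/L}$. Distinct levels use distinct values of $j$. Therefore

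$$\sum_{m\ge\delta}\tau_m\le\frac{2\Gamma\sqrt L}{\kappa^2}\sum_{j=1}^\ell\frac1{\sqrt j}\le\frac{4}{\kappa^2}\sqrt{L\ell}\;\Gamma. \tag{12}$$

*Levels $m<\delta$.* Let $a_m$ be the largest integer power of two not exceeding $\kappa\tau_m/\sqrt L$. Then

$$\mu(y^m\ge a_m)\ge\kappa m/2,\qquad\tau_m\le2a_m\sqrt L/\kappa. \tag{13}$$

Let $\mathcal A$ be the set of those values $a_m$ that exceed $8\Gamma$. For $a\in\mathcal A$, let $m(a)$ be the largest level below $\delta$ with $a_m=a$. The levels form a geometric sequence, so

$$\sum_{m<\delta}a_m\frac m\delta\le16\Gamma+2\sum_{a\in\mathcal A}a\,\frac{m(a)}\delta. \tag{14}$$

For $a\in\mathcal A$, put $z^a:=(y^{m(a)}-a/2)^+$. By (4),

$$\Gamma\ge C(y^{m(a)})\ge\frac a2\min\{1,\ \mu(z^a>0)/\delta\}.$$

Since $a/2>\Gamma$, it follows that $\mu(z^a>0)\le2\Gamma\delta/a$.

Define $y^*:=\max_{a\in\mathcal A}z^a$, or $y^*:=0$ if $\mathcal A$ is empty. The members of $\mathcal A$ are distinct powers of two greater than $8\Gamma$, whence

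$$\mu(y^*>0)\le2\Gamma\delta\sum_{a\in\mathcal A}\frac1a\le\frac\delta2.$$

Thus $y^*$ is a grounded potential, and its integrand in (4) equals $\mu(y^*>t)/\delta$.

For $a/4\le t<a/2$, (13) gives $\mu(y^*>t)\ge\kappa m(a)/2$. These ranges of $t$ are disjoint for distinct $a\in\mathcal A$, so

$$C(y^*)\ge\frac\kappa8\sum_{a\in\mathcal A}a\,\frac{m(a)}\delta .$$

Together with (13) and (14), this yields

$$\sum_{m<\delta}\tau_m\frac m\delta\le\frac{32\sqrt L}{\kappa}\Big(\Gamma+\frac{C(y^*)}\kappa\Big). \tag{15}$$

Among $y^*$ and the potentials $y^m$, return one with the largest value of $C$. The claim follows from (12) and (15). □

**Remark 1.** Exact solutions of (5) are not needed. In terms of the Gram matrix $Z$ and $\theta$, the feasible set is bounded and lies in the subspace $Z\mu=0$. Within this subspace, it contains a ball around the point given by $\theta=e/2$ and a small regular simplex with $\mu$-barycenter zero. The inner and outer radii have polynomial encoding length. The ellipsoid method [12] therefore finds a feasible solution within an additive error $\eta^2$ in time polynomial in the input size and $\log(1/\eta)$. If its value is negative, replace it by the zero solution.

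Lemma 2 and the proof of Proposition 4 apply to these solutions unchanged. Adding $\eta$ to each computed $\tau_m$ keeps the upper bound valid and increases it by at most $4(\ell+1)\eta$. It suffices to take $\eta=C(y)/(4\ell+4)$, where $y$ is the potential from Proposition 2, and to include this $y$ among the candidates. This $\eta$ is positive, since $\Psi>0$ by Lemma 1. Finally, the estimates in Lemma 2 allow constant factor slack, so polynomially many digits of the square roots and Gaussian variables suffice.

## 5. The enclosure

Define

$$U:=f(b^0)+2K\min\{U_1,U_2\}. \tag{16}$$

**Theorem 1.** *There is an absolute constant $\gamma$ with the following property. Consider problem (1) with a rational metric $\rho$ and a rational interval vector $\boldsymbol b$ such that $k\ge2$ and $K>0$. Put*

$$\alpha:=\gamma\min\{\sqrt{L\ell},\ 1+L/\ell\}\le\gamma\,(1+L^{2/3}).$$

*Then a number $U$ with*

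$$\overline f_{fin}\le U\le\alpha\overline f_{fin}$$

*is computable in deterministic polynomial time. Moreover, a randomized algorithm with polynomial expected running time returns a feasible realization $b\in\boldsymbol b$ that always satisfies $U\le\alpha f(b)$.*

*Proof.* Compute (16) with the precision described in Remark 1. No randomness is involved. Propositions 1, 2 and 3 give $\overline f_{fin}\le U$.

We next find a grounded potential $y$ with

$$\min\{U_1,U_2\}\le\beta\,C(y),\qquad\beta=O\big(\min\{\sqrt{L\ell},\ 1+L/\ell\}\big).$$

If $\ell\le L$, take the better of the potentials from Propositions 2 and 4. If $\ell>L$, then $N\le2$, and Proposition 2 alone gives a constant $\beta$.

For the realization $b$ obtained from $y$ by Proposition 1,

$$U\le f(b^0)+2K\beta\,C(y)\le(1+8\beta)f(b)\le(1+8\beta)\overline f_{fin}.$$

Finally, $\sqrt{L\ell}\le L^{2/3}$ if $\ell\le L^{1/3}$, and $L/\ell\le L^{2/3}$ otherwise. □

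**Corollary 1.** *The ratio in Theorem 1 is $O(\sqrt{\log k})$ if $\delta$ is bounded below by a positive constant, in particular if the midpoint of $\boldsymbol b$ is balanced. It is $O(1/\varepsilon)$ if $\delta\le k^{-\varepsilon}$, where $0<\varepsilon\le1$.*

*Proof.* In the first case $\ell=O(1)$. In the second, $\ell\ge\frac\varepsilon2\log_2k$. □

In the literature, the interval transportation problem usually has the form

$$\min\sum_{i,j}\boldsymbol c_{ij}\xi_{ij}\ \text{ subject to }\ \sum_j\xi_{ij}\le\boldsymbol s_i,\ \ \sum_i\xi_{ij}=\boldsymbol d_j,\ \ \xi\ge0, \tag{17}$$

with nonnegative interval data.

**Corollary 2.** *Suppose that (17) has a feasible realization, has $k\ge2$ nondegenerate supply and demand intervals, and satisfies*

$$\overline c_{ij}\le\overline c_{ij'}+\overline c_{i'j'}+\overline c_{i'j}\qquad\text{for all }i,i',j,j'. \tag{18}$$

*Then its worst case finite optimal value can be enclosed in polynomial time within a factor of $O(\log^{2/3}k)$.*

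*Proof.* Since $\xi\ge0$, the worst costs are $\overline c$. If all realizations are feasible, the worst one is $(\overline c,\underline s,\overline d)$. Otherwise, the worst case finite optimal value is attained at a realization with equal total supply and demand [20, Section 2].

Let $\rho$ be the shortest path metric of the complete bipartite graph with lengths $\overline c$. By (18), any three consecutive edges of a path can be replaced by one edge that is no longer. Hence $\rho(i,j)=\overline c_{ij}$ for each source $i$ and destination $j$. Transshipment brings no savings, so a balanced realization of (17) has optimal value $f(b)$ with $b=(s,-d)$. Now apply Theorem 1. □

Condition (18) also covers the costs immune against the transportation paradox, considered in [6, 8]. Such costs satisfy the stronger inequalities $c_{ij}\le c_{ij'}+c_{i'j}$ for $i\ne i'$ and $j\ne j'$; see [9].

The exponent $2/3$ is a property of the bound (16) itself, and a finer analysis cannot lower it.

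**Proposition 5.** *For all integers $d\ge2$ and $1\le\ell\le d$, there is an instance with $k=(2d)^d$ and $\delta=2^{-\ell}$ for which the bound (16) satisfies*

$$U/\overline f_{fin}=\Omega\big(\min\{\sqrt{d\ell},\ d/\ell\}\big).$$

*For $\ell=\lceil d^{1/3}\rceil$, this ratio is $\Omega\big((\log k/\log\log k)^{2/3}\big)$.*

*Proof.* We use two standard concentration inequalities; see [2, 15].

- If $F$ is 1-Lipschitz on the Euclidean unit cube with the uniform measure, then $\Pr[F\ge\mathbb EF+t]\le\exp(-3t^2)$.
- There are $c_0>0$ and connected 3-regular expander graphs on $2^d$ vertices on which every 1-Lipschitz $F$ satisfies $\Pr[F\ge\mathbb EF+t]\le3\exp(-c_0t)$.

Divide $[-\frac12,\frac12]^d$ into cubes of side $1/d$. Let $X_1$ be the set of their centers, with the Euclidean distance divided by $\sqrt d$. Let $X_2$ be the above expander, with edges of length $\ell/d$. Put $V=X=X_1\times X_2$, let $\rho$ be the sum of the two metrics, and give every node the interval $[-\delta,1-\delta]$. Then $\mu$ is uniform, $K=\delta k$ and $b^0=0$.

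A ball of radius $r$ in $X_2$ has at most $3^{1+rd/\ell}$ points. Hence $U_1\ge2R=\Omega(\ell)$.

For $x=(x_1,x_2)$, the choice $v_x:=x_1/\sqrt d$, $\theta_x:=1$ is feasible for (5). It has $\|v_x\|^2\le1/4$ and $\sum_x\mu_x\|v_x\|^2=(1-d^{-2})/12\ge1/16$. Thus $\tau_m\ge1/4$ at every level, and the levels $2^{-2},\dots,2^{-\ell-1}$ give $U_2\ge\ell/2$. Consequently, $U=\Omega(K\ell)$.

Now let $y$ be any potential, and let $\bar y(x_2)$ be its average over $x_1$. Write $y-\mu^Ty=\phi+\psi$, where $\phi:=y-\bar y$ and $\psi:=\bar y-\mu^Ty$. For fixed $x_2$, extend $y(\cdot,x_2)$ to a $d^{-1/2}$-Lipschitz function on the cube. On each small cube, the extension differs from its value at the center by at most $1/(2d)$. The two concentration inequalities give

$$\mu(\phi\ge t+1/d)\le\exp(-3dt^2),\qquad\mu(\psi\ge t)\le3\exp(-c_0td/\ell).$$

By (4), every $\nu\in\mathcal N$ satisfies

$$(\nu-\mu)^Ty\le C(\phi^+)+C(\psi^+)=O\big(\sqrt{\ell/d}+\ell^2/d\big).$$

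Therefore $\overline f_{fin}=O\big(K(\sqrt{\ell/d}+\ell^2/d)\big)$, and the claim follows. □

## 6. Conclusion

For uncapacitated transportation with metric costs, the worst case finite optimal value has a polynomially computable enclosure of ratio $O(\log^{2/3}k)$. No restriction is placed on the metric or on the widths of the intervals. If the midpoint realization is balanced, the ratio is $O(\sqrt{\log k})$. The constants in our analysis are large, but the method returns both a realization and an upper bound, so the accuracy reached on a given instance is known.

Proposition 5 limits only the bound (16), and we have not proved a matching hardness result. It remains open whether the ratio $O(\sqrt{\log k})$ is achievable for all $\delta$, and whether a constant ratio is achievable for all metrics.
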